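\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\Wp}{W_{\mathrm{par}}}
\newcommand{\Ws}{W_{\mathrm{seq}}}
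\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\R}{\operatorname{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}
\title{\sffamily On stably proper circumcenter mappings\\ and the Radon--Hurwitz numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A circumcenter mapping is proper if it is defined everywhere. We ask when properness survives small relative perturbations of the inducing operators. These range over the nonexpansive operators that fix prescribed intersecting affine subspaces of finite codimension. The answer is governed by the Radon--Hurwitz function $\rho$. If all the subspaces coincide and have codimension $n$, then the circumcenter mapping induced by the identity and $k$ compositions is generically improper for $k>\rho(n)$. This bound is exact whenever no composition is a rearrangement of another. For $m$ subspaces whose normal spaces are minimally dependent, with an $e$-dimensional space of relations, the two standard circumcenter mappings can be stably proper if and only if $m\leq\rho(e)$. Reflectors make these two mappings stably proper only when the normal spaces are independent. Finally, on $\ell$ copies of the space with $\rho(\ell)\geq m$, suitable rotations give a circumcenter method that stays proper and linearly convergent under perturbation. In general, fewer copies do not suffice.
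\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 47H09, 57R25; Secondary 47H05, 41A50, 90C25.

\noindent{\bfseries Keywords:} circumcenter mapping, generic property, nonexpansive operator, properness, Radon--Hurwitz number, reflected resolvent, vector fields on spheres.
}

\section{Introduction}

Our setting is a real Hilbert space $\HH$, with inner product $\innp{\cdot,\cdot}$ and norm $\norm{\cdot}$, in which
\[
\boxed{\;U_1,\ldots,U_m\subsetneqq\HH\text{ are closed affine subspaces of finite codimension, and }Z=\textstyle\bigcap_{i=1}^mU_i\neq\varnothing.\;}
\]
Put $I=\{1,\ldots,m\}$, and let $N_i=(U_i-U_i)^\perp$ be the normal space of $U_i$. We study the set
\[
\boxed{\;\XX=\big\{\TT=(T_1,\ldots,T_m)~\big|~\text{each }T_i\colon\HH\to\HH\text{ is nonexpansive and }U_i\subseteq\Fix T_i\big\},\;}
\]
with the complete metric that measures relative error:
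\[
\delta(\TT,\TT')=\max_{i\in I}\ \sup_{x\notin U_i}\frac{\norm{T_ix-T_i'x}}{\dist(x,U_i)}.
\]
For example, $T_i$ may be the projector $\Pro_{U_i}$, the reflector $\R_{U_i}=2\Pro_{U_i}-\Id$, or the reflected resolvent of a maximally monotone operator whose zeros include $U_i$. If $\HH=\RR^n$ and every $U_i$ is $\{z\}$, then $\XX$ consists of all tuples of nonexpansive operators with common fixed point $z$.

For a word $w=i_r\cdots i_1$ with letters in $I$, write $T_w=T_{i_r}\cdots T_{i_1}$; the empty word $\emptyset$ gives $\Id$. A \emph{scheme} is a finite set $W$ of words with $\emptyset\in W$. The \emph{circumcenter mapping} $CC_{W,\TT}$, introduced by Bauschke, Ouyang, and Wang \cite{BOW}, sends $x$ to the point of the affine hull of $\{T_wx\}_{w\in W}$ that is equidistant from all the $T_wx$. Its domain is the set of $x$ for which such a point exists, and it is \emph{proper} if its domain is $\HH$. The two standard schemes, $\Wp$ and $\Ws$, give the sets
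\[
\{\Id,T_1,T_2,\ldots,T_m\}\quad\text{and}\quad\{\Id,T_1,T_2T_1,\ldots,T_m\cdots T_1\},
\]
respectively. With reflectors, $\Ws$ is the circumcentered--reflection method of Behling, Bello Cruz, and Santos \cite{BCS2}. For $m=2$ it is their circumcentered Douglas--Rachford method \cite{BCS1}.

Reflectors make every scheme proper \cite[Theorem~4.3]{BOW}, and so do isometries with a common fixed point \cite[Theorem~3.3]{BOWiso}. The reason is an exact identity: all the points $T_wx$ are at the same distance from that fixed point. Beyond isometries, \cite{BOW} contains several proper examples built from projectors, as well as improper examples built from relaxed reflectors and reflected resolvents. Later work obtains properness on suitable subsets \cite{Ouy}, keeps the iterates in an affine subspace whose reflector is exact \cite{ABIS,BCS3}, or takes a Douglas--Rachford step when three points are collinear \cite{DHL}. To our knowledge, it has not been determined when properness can hold on an open set of operators. This is what is needed if the operators are known only approximately.

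\emph{Our aim is to show that such stable properness is governed by the problem of vector fields on spheres, and to find the exact thresholds.}

Call $\TT$ \emph{stably proper} if all nearby tuples have proper circumcenter mappings. At the other extreme, a scheme is \emph{generically improper} if, for each $r>0$, an open dense set of tuples has no circumcenter at some point within distance $r$ of $Z$. Let $\rho$ be the Radon--Hurwitz function; thus $\rho(n)=1$ for odd $n$, and $\rho(n)\leq2\log_2n+2$ always. We prove the following.
\begin{enumerate}
\item Let $U_1=\cdots=U_m$ have codimension $n$, and let $W$ have $k+1$ words. If $k>\rho(n)$, then $W$ is generically improper. If $k\leq\rho(n)$ and no word of $W$ is a rearrangement of another, then stably proper tuples exist (Theorem~\ref{t:common}).
\item Let $N_1,\ldots,N_m$ be dependent while any $m-1$ of them are independent, and set $e=\sum_i\dim N_i-\dim\sum_iN_i$. Each of $\Wp$ and $\Ws$ has a stably proper tuple if $m\leq\rho(e)$, and is generically improper otherwise (Theorem~\ref{t:circuit}). This settles the case $m=2$ for both schemes: stably proper pairs of reflected resolvents exist in $\XX$ exactly when $\dim(N_1\cap N_2)$ is even (Corollary~\ref{c:two}).
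\item If $m\leq\rho(\ell)$, then explicit rotations about $U_1^\ell,\ldots,U_m^\ell\subseteq\HH^\ell$ are stably proper for $\Wp$, and the perturbed iterations converge linearly to the best approximation. The condition on $\ell$ cannot be weakened in general (Theorem~\ref{t:rot}).
\end{enumerate}
In odd codimension, (i) leaves only schemes with at most two words. These give midpoint mappings, such as the Douglas--Rachford operator itself.

The negative results rest on two theorems of Adams \cite{Adams}, and the constructions use the matrices of Hurwitz and Radon. A linear antecedent of (i) is the theorem of Adams, Lax, and Phillips \cite{ALP} on spaces of nonsingular matrices. Category arguments in spaces of nonexpansive operators are the subject of \cite{RZ}.

Section~\ref{s:aux} gathers the tools. In Section~\ref{s:pert} we show how a single point without a circumcenter can be made to persist. Results (i), (ii), and (iii) are proved in Sections~\ref{s:common}, \ref{s:diff}, and \ref{s:rot}. Section~\ref{s:diff} also treats the reflectors themselves and gives necessary conditions for arbitrary families of subspaces. The short Section~\ref{s:demi} answers a question on demiclosedness from \cite{BOW}.

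As for notation, $\BB[x;r]$ is a closed ball, $S(E)$ is the unit sphere of a Euclidean space $E$, and $\Lip F$ is the least Lipschitz constant of $F$. The standard unit vectors are $\mathsf e_1,\mathsf e_2,\ldots$, and $|w|$ is the length of the word $w$. Other terminology follows \cite{BC}.

\section{Auxiliary results}\label{s:aux}

After a translation, we may and do assume that
\[
\boxed{\;0\in Z,\quad\text{and we write}\quad Q_i=\Pro_{N_i},\quad V=Z^\perp=N_1+\cdots+N_m.\;}
\]

\subsection{Circumcenters}

\begin{lemma}\label{l:cc}
For a nonempty finite family $(p_w)_{w\in W}$ in $\HH$, the following are equivalent:
\begin{enumerate}
\item The set $\{p_w\}_{w\in W}$ has no circumcenter.
\item No point of $\HH$ is equidistant from all the $p_w$.
\item There is $\lambda\in\RR^W$ such that
\begin{equation}\label{e:cert}
\textstyle\sum_w\lambda_w=0,\qquad\sum_w\lambda_wp_w=0,\qquad\sum_w\lambda_w\norm{p_w}^2\neq0.
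\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i)$\Leftrightarrow$(ii): By Pythagoras, the projection of an equidistant point onto the affine hull is again equidistant.

(ii)$\Leftrightarrow$(iii): A point $c$ is equidistant if and only if there is $\alpha\in\RR$ with $2\innp{c,p_w}+\alpha=\norm{p_w}^2$ for all $w$. Apply the Fredholm alternative to this linear system in $(c,\alpha)$.
\end{proof}

In particular, affinely independent points have a circumcenter, and so does every nonempty subset of a set that has one.

\subsection{Radon--Hurwitz numbers}

If $n=2^{4a+b}c$ with $c$ odd, $a\geq0$, and $0\leq b\leq3$, then $\rho(n)=8a+2^b$.

\begin{fact}[Hurwitz, Radon] {\rm\cite{Hur,Rad}}\label{f:HR}
Let $E$ be a Euclidean space of dimension $n\geq1$, and let $1\leq k\leq\rho(n)$. There is a linear map $J$ from $\RR^k$ to the linear operators on $E$ such that $J(\mathsf e_1)=\Id$ and $J(a)^*J(b)+J(b)^*J(a)=2\innp{a,b}\Id$. Consequently,
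\begin{equation}\label{e:HR}
(\forall a,b\in\RR^k)(\forall y\in E)\quad\innp{J(a)y,J(b)y}=\innp{a,b}\norm{y}^2.
\end{equation}
\end{fact}

\begin{fact}[Adams] {\rm\cite[Theorems~1.1 and 1.2]{Adams}}\label{f:Adams}
Let $n\geq1$.
\begin{enumerate}
\item The sphere $S^{n-1}$ does not carry $\rho(n)$ continuous tangent vector fields that are linearly independent at every point.
\item No continuous map $\RP^{n+\rho(n)}/\RP^{n-1}\to S^n$ has degree one on $S^n=\RP^n/\RP^{n-1}$.
\end{enumerate}
\end{fact}

We use these statements in the following form. The deductions are standard in topology.

\begin{lemma}\label{l:top}
Let $E$ be a Euclidean space of dimension $n\geq1$, let $\Sigma\subseteq E$ be a sphere of positive radius centered at $0$, and let $k>\rho(n)$.
\begin{enumerate}
\item If $X_1,\ldots,X_k\colon\Sigma\to E$ are continuous and $\innp{X_1(u),u}>0$ on $\Sigma$, then $X_1(u),\ldots,X_k(u)$ are linearly dependent for some $u\in\Sigma$.
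\item Let $\Phi\colon S(\RR^k)\times\Sigma\to E$ be continuous, with $\Phi(-\mu,-u)=\Phi(\mu,u)$. If there is $\mu_0$ such that $\innp{\Phi(\mu_0,u),u}>0$ for all $u\in\Sigma$, then $\Phi$ has a zero.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\Sigma=S(E)$.

(i): Otherwise, the $k-1$ tangent fields $X_j(u)-\innp{X_j(u),u}\innp{X_1(u),u}^{-1}X_1(u)$, where $j\geq2$, contradict Fact~\ref{f:Adams}(i).

(ii): By restricting to a subspace that contains $\mu_0$, we may assume that $k=\rho(n)+1$. Suppose that $\Phi$ has no zero, and put $\varphi=\Phi/\norm{\Phi}$. On the projective space $\RP^{n+\rho(n)}$ of $\RR^k\times E$, define
\[
f[\mu:v]=\frac{\norm v}{\norm\mu}\,\varphi\Big(\frac{\mu}{\norm\mu},\frac{v}{\norm v}\Big),\qquad f[\mu:0]=0,\qquad f[0:v]=\infty.
\]
The symmetry of $\Phi$ makes $f$ well defined. It is a continuous map into $E\cup\{\infty\}=S^n$, and it is constant on $\RP^{n-1}=\{[0:v]\}$. The points $[\mu_0:v]$ together with this $\RP^{n-1}$ form a copy of $\RP^n$. On $\RP^n/\RP^{n-1}=E\cup\{\infty\}$, the map $f$ is the radial extension of $\varphi(\mu_0,\cdot)$. The latter is homotopic to the identity because $\innp{\varphi(\mu_0,u),u}>0$. This contradicts Fact~\ref{f:Adams}(ii).
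\end{proof}

\subsection{Nonexpansive operators fixing a subspace}

\begin{lemma}\label{l:form}
An operator $T_i\colon\HH\to\HH$ is nonexpansive with $U_i\subseteq\Fix T_i$ if and only if
\[
T_i=\Pro_{U_i}+F_iQ_i=\Id-A_iQ_i,
\]
where $F_i\colon N_i\to N_i$ is nonexpansive, $F_i0=0$, and $A_i=\Id-F_i$.
\end{lemma}
\begin{proof}
Sufficiency is clear. Conversely, let $x\in\HH$. For every $u\in U_i$, the inequality $\norm{T_ix-u}\leq\norm{x-u}$ gives $2\innp{x-T_ix,u}\leq\norm x^2-\norm{T_ix}^2$. Hence $x-T_ix\in N_i$. It follows that $T_i(x+u)-T_ix$ has projection $u$ onto $U_i$. Since its norm is at most $\norm u$, it equals $u$. Take $F_i=T_i|_{N_i}$.
\end{proof}

The symbols $F_i$ and $A_i$ keep this meaning from now on. We have
\[
\delta(\TT,\TT')=\max_{i\in I}\ \sup_{y\in N_i\smallsetminus\{0\}}\norm{F_iy-F_i'y}/\norm y.
\]
Call $T_i$ \emph{strict} if $\Lip F_i<1$, and call $\TT$ strict if every $T_i$ is. Replacing $F_i$ by $(1-\varepsilon)F_i$ shows that strict tuples are dense in $\XX$. If $T_i$ is strict, then $\Fix T_i=U_i$. Moreover, $A_i$ is then strongly monotone and, by the contraction principle, a bijection of $N_i$ with Lipschitz inverse.

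\begin{lemma}\label{l:surgery}
Let $N$ be a Euclidean space, and let $F\colon N\to N$ satisfy $\Lip F<1$ and $F0=0$. Let $a_1,\ldots,a_t\in N$ be nonzero and distinct, and let $\varepsilon>0$. Then there is $\eta>0$ with the following property. Whenever $\norm{a_j'-a_j}<\eta$, $\norm{b_j-Fa_j}<\eta$, and $L_j\colon N\to N$ is linear with $\norm{L_j}<\eta$, there is $F'\colon N\to N$ such that $\Lip F'<1$, $\norm{F'y-Fy}\leq\varepsilon\norm y$ for all $y$, and
\[
F'y=b_j+L_j(y-a_j')\quad\text{for all $y$ near $a_j'$ and all $j$.}
\]
\end{lemma}
\begin{proof}
Take $\theta\in\left]0,1\right[$ with $\Lip F<1-\theta$. For small $s>0$, the balls $\BB[a_j;s]$ are disjoint and miss $0$. Let $\psi$ be the identity outside these balls, and on the $j$th ball let
\[
\psi(y)=a_j+(1-\theta)^{-1}\big(y-\Pro_{\BB[a_j;\theta s]}y\big).
\]
Then $\psi$ is continuous, $\Lip\psi\leq(1-\theta)^{-1}$, and $\norm{\psi(y)-y}\leq s$. Hence $G=F\circ\psi$ has $\Lip G<1$ and equals $Fa_j$ on $\BB[a_j;\theta s]$. Fix $s$ so small that $\norm{Gy-Fy}\leq\varepsilon\norm y/2$ for all $y$. Choose Lipschitz functions $\chi_j$ that are supported in $\BB[a_j;\theta s]$ and equal to $1$ on $\BB[a_j;\theta s/2]$, and set
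\[
F'y=Gy+\textstyle\sum_j\chi_j(y)\big(b_j-Fa_j+L_j(y-a_j')\big).
\]
The sum vanishes at $0$ and has Lipschitz constant $O(\eta)$. Thus every sufficiently small $\eta<\theta s/2$ works.
\end{proof}

\section{Circumcenter mappings induced by perturbed operators}\label{s:pert}

Fix a scheme $W$. Lemma~\ref{l:form} and induction on $|w|$ give, for $x\in\HH$ and $z\in Z$,
\begin{equation}\label{e:words}
T_w(x+z)=T_wx+z\quad\text{and}\quad\norm{T_w'x-T_wx}\leq|w|\,\delta(\TT,\TT')\dist(x,Z).
\end{equation}
In particular, $\dom CC_{W,\TT}$ contains $Z$ and is invariant under translation by $Z$.

\subsection{Definition}

\begin{definition}\label{d:main}
A tuple is \emph{stably proper} for $W$ if it lies in the interior of $\{\TT\in\XX~|~CC_{W,\TT}\text{ is proper}\}$. For $r>0$, let $\GG_r(W)$ be the interior of
\[
\{\TT\in\XX~|~\text{there is }x\notin\dom CC_{W,\TT}\text{ with }\norm x<r\}.
\]
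The scheme $W$ is \emph{generically improper} if $\GG_r(W)$ is dense in $\XX$ for every $r>0$.
\end{definition}

By \eqref{e:words}, one may equally write $\dist(x,Z)<r$ in place of $\norm x<r$. If $W_0\subseteq W$ is a smaller scheme, then $\GG_r(W_0)\subseteq\GG_r(W)$.

\begin{remark}
Let $W$ be generically improper. Then the proper tuples are nowhere dense. By Baire's theorem, there is a dense $G_\delta$ set of tuples for which every point of $Z$ is a limit of points outside the domain.

Redefining the mapping at those points does not remove the singularity. Suppose that $x_\nu\to x\notin\dom CC_{W,\TT}$ and that $c_\nu=CC_{W,\TT}x_\nu$ exists. Take $\lambda$ as in \eqref{e:cert} for the points $T_wx$. Then
\[
\textstyle\sum_w\lambda_w\norm{T_wx_\nu}^2=2\innp{c_\nu,\sum_w\lambda_wT_wx_\nu}.
\]
The left side has a nonzero limit, while $\sum_w\lambda_wT_wx_\nu\to0$. Hence $\norm{c_\nu}\to\infty$.
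\end{remark}

\subsection{Basic properties}

Let $\widehat W$ be the set of all suffixes of words of $W$, including $\emptyset$ and the words themselves. It indexes the points that are computed on the way to $\{T_wx\}_{w\in W}$. For $iv\in\widehat W$ with $i\in I$, the corresponding \emph{step} at $x$ is
\[
d_{iv}(x)=T_vx-T_{iv}x=A_i(Q_iT_vx)\in N_i,
\]
and $Q_iT_vx$ is its \emph{argument}. We call $x$ \emph{simple} if, for each fixed $i$, the arguments belonging to the words $iv\in\widehat W$ are nonzero and pairwise distinct. At a simple point, the steps can be adjusted independently.

\begin{lemma}\label{l:adjust}
Let $\TT$ be strict, let $x$ be simple, and let $\OO$ be a neighborhood of $\TT$. Suppose that $x'$ is close enough to $x$, that the vectors $d_{iv}'\in N_i$ are close enough to $d_{iv}(x)$, and that the linear maps $L_{iv}\colon N_i\to N_i$ are small enough. Then there is a strict $\TT'\in\OO$ for which $x'$ is simple with steps $d_{iv}'$, and $F_i'$ is affine with linear part $L_{iv}$ near the argument of the step $iv$.
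\end{lemma}
\begin{proof}
Put $p_\emptyset=x'$ and $p_{iv}=p_v-d_{iv}'$. Apply Lemma~\ref{l:surgery} to each $F_i$, prescribing the value $Q_ip_{iv}$ at the point $Q_ip_v$.
\end{proof}

\begin{proposition}\label{p:persist}
Let $\TT$ be strict, and let $x\notin\dom CC_{W,\TT}$ be simple with $\norm x<r$. Then $\TT$ lies in the closure of $\GG_r(W)$.
\end{proposition}
\begin{proof}
Take $\lambda$ as in \eqref{e:cert} for the points $T_wx$. For any tuple and any $y$, the point $T_wy$ equals $y$ minus the steps indexed by the nonempty suffixes of $w$. Since $\sum_w\lambda_w=0$, we get
\[
g(y):=\sum_{w\in W}\lambda_wT_wy=\sum_{iv\in\widehat W}c_{iv}\,d_{iv}(y),
\]
with coefficients $c_{iv}$ that depend only on $\lambda$. Let $V_0$ be the sum of the spaces $N_i$ over the words $iv$ with $c_{iv}\neq0$. For every tuple, the associated map $g$ takes its values in $V_0$.

Apply Lemma~\ref{l:adjust} with $x'=x$ and with the steps unchanged. For the resulting tuple $\TT'$, the map $g'$ vanishes at $x$ and is affine near $x$. Its linear part is $D=\sum c_{iv}D_{iv}$, where
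\[
D_{iv}=(\Id-L_{iv})Q_i\Big(\Id-\sum_uD_u\Big)
\]
and $u$ runs over the nonempty suffixes of $v$. These formulas define $\det(D|_{V_0})$ as a polynomial in the entries of the $L_{iv}$.

This polynomial is not zero. Indeed, substitute $\Id-L_{iv}=(t/c_{iv})\Id$ if $c_{iv}\neq0$, and $\Id-L_{iv}=0$ otherwise. Then $D=t\sum_{c_{iv}\neq0}Q_i+O(t^2)$, and the sum of projectors is positive definite on $V_0$. We may therefore choose arbitrarily small $L_{iv}$ for which $D|_{V_0}$ is invertible. Fix such a choice, with $\TT'$ as close to $\TT$ as we please.

Choose a closed ball $C$ about $0$ in $V_0$, of positive radius, such that for all $h\in C$,
\[
g'(x+h)=Dh,\qquad\norm{x+h}<r,\qquad\textstyle\sum_w\lambda_w\norm{T_w'(x+h)}^2\neq0.
\]
Let $\TT''\in\XX$ be sufficiently close to $\TT'$. By \eqref{e:words} and compactness, the last condition also holds for $\TT''$, and $h\mapsto h-(D|_{V_0})^{-1}g''(x+h)$ maps $C$ into itself. Brouwer's theorem gives $h\in C$ with $g''(x+h)=0$. By Lemma~\ref{l:cc}, $x+h\notin\dom CC_{W,\TT''}$. Hence $\TT'\in\GG_r(W)$.
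\end{proof}

\section{Circumcenter mappings induced by operators fixing one subspace}\label{s:common}

The hypothesis of this section is that
\[
\boxed{\;U_1=\cdots=U_m=Z\quad\text{and}\quad n=\dim V.\;}
\]
By \eqref{e:words}, it suffices to consider points of $V$, where $T_i=F_i$. We first show that coincidences can be avoided on an entire sphere.

\begin{lemma}\label{l:distinct}
Let $W$ be a scheme, let $\Sigma\subseteq V$ be a sphere of positive radius centered at $0$, and let $\OO\subseteq\XX$ be nonempty and open. Then $\OO$ contains a strict tuple such that, for every $x\in\Sigma$, the points $T_wx$ with $w\in\widehat W$ are nonzero and pairwise distinct.
\end{lemma}
\begin{proof}
List $\widehat W$ as $w_0=\emptyset,w_1,w_2,\ldots$ in order of nondecreasing length. Let $\OO_j$ be the set of tuples in $\OO$ for which $0,T_{w_0}x,\ldots,T_{w_j}x$ are pairwise distinct for all $x\in\Sigma$. These sets are open, and $\OO_0=\OO$. Since strict tuples are dense, it suffices to show that $\OO_{j-1}\neq\varnothing$ implies $\OO_j\neq\varnothing$.

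Write $w_j=iv$ and $Y=\{w_0,\ldots,w_{j-1}\}$, so that $v\in Y$. There are $\gamma>0$ and a nonempty open set $\OO'\subseteq\OO_{j-1}$ such that the points $0$ and $T_ux$, $u\in Y$, have mutual distances at least $4\gamma$ for all $\TT\in\OO'$ and $x\in\Sigma$. Cover $\Sigma$ by finitely many caps $C=\Sigma\cap\BB[x_C;\gamma]$ with $x_C\in\Sigma$. For each cap, the condition
\begin{equation}\label{e:cap}
(\forall x\in C)\quad T_{w_j}x\notin\{0\}\cup\{T_ux~|~u\in Y\}
\end{equation}
is open. It remains to show that it is dense in $\OO'$.

Let $\TT\in\OO'$ be strict. Choose a Lipschitz function $\chi$ that equals $1$ on $\BB[T_vx_C;\gamma]$ and vanishes outside $\BB[T_vx_C;2\gamma]$. Replace $F_i$ by $F_i+\chi(\cdot)h$, with $h\in V$. Since $\chi(0)=0$, the new tuple lies in $\OO'$ for small $h$ and tends to $\TT$ as $h\to0$.

For $x\in C$, we have $\chi(T_vx)=1$ and $\chi(T_ux)=0$ for $u\in Y\smallsetminus\{v\}$. By induction on the length, the points $T_ux$ with $u\in Y$ do not move, while $T_{w_j}x$ moves by $h$. Thus \eqref{e:cap} holds for the new tuple unless
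\[
h\in(-T_{w_j})(C)\cup\textstyle\bigcup_{u\in Y}(T_u-T_{w_j})(C).
\]
This is a finite union of Lipschitz images of the Lebesgue null set $C\subseteq V$. It is therefore null, and arbitrarily small $h$ avoid it.
\end{proof}

\begin{theorem}\label{t:common}
Let $U_1=\cdots=U_m$ have codimension $n$, and let $W$ be a scheme with $k+1$ words.
\begin{enumerate}
\item If $k>\rho(n)$, then $W$ is generically improper.
\item If $k\leq\rho(n)$ and no word of $W$ is a rearrangement of another, then some strict tuple is stably proper for $W$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Let $r>0$, and let $\OO\subseteq\XX$ be nonempty and open. Take $\TT\in\OO$ from Lemma~\ref{l:distinct} for the sphere $\Sigma$ of radius $r/2$. The $k$ fields $x\mapsto x-T_wx$, where $w\in W\smallsetminus\{\emptyset\}$, satisfy $\innp{x-T_wx,x}>0$ on $\Sigma$. By Lemma~\ref{l:top}(i), they are linearly dependent at some $x\in\Sigma$. This point is simple. With $p_w=T_wx$, there is a nonzero $\lambda\in\RR^W$ such that $\sum_w\lambda_w=0$ and $\sum_w\lambda_wp_w=0$.

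The points $p_w$ are distinct, so $\lambda$ has at least three nonzero entries. Choose distinct nonempty words $u,v\in W$ with $\lambda_u\lambda_v\neq0$. For $h\in V$, replace $p_u$ by $p_u+h/\lambda_u$ and $p_v$ by $p_v-h/\lambda_v$, and leave the other points indexed by $\widehat W$ in place. The affine relation is preserved, and $\sum_w\lambda_w\norm{p_w}^2$ changes by
\[
2\innp{h,p_u-p_v}+(\lambda_u^{-1}+\lambda_v^{-1})\norm h^2.
\]
This is a nonconstant polynomial in $h$. Hence \eqref{e:cert} holds for some arbitrarily small $h$. By Lemma~\ref{l:adjust}, the new points are produced from $x$ by a strict tuple in $\OO$ for which $x$ is simple. Proposition~\ref{p:persist} now gives $\OO\cap\GG_r(W)\neq\varnothing$.

(ii): One or two points always have a circumcenter, so let $k\geq2$. Choose rationally independent $\tau_1,\ldots,\tau_m>0$, and let $\tau_w$ be the sum of the $\tau_i$ over the letters of $w$, counted with multiplicity. By hypothesis, the numbers $\tau_w$ with $w\in W$ are distinct. After scaling, we can list them as $0=t_0<\cdots<t_k<\pi$, with $t_j=\tau_{w_j}$. Define a curve in $\RR^k$ by
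\[
g(s)=\Big(\tbinom{k-1}{l}^{1/2}\cos^{k-1-l}(s)\sin^l(s)\Big)_{l=0}^{k-1},\qquad\text{so that}\qquad\innp{g(s),g(t)}=\cos^{k-1}(s-t).
\]
A nonzero binary form of degree $k-1$ vanishes on at most $k-1$ lines through the origin. Hence $g(t_0),\ldots,g(t_{k-1})$ is a basis of $\RR^k$.

Take $J$ from Fact~\ref{f:HR} for the space $V$. The operators $G(s)=J(g(s))$ are orthogonal. Given $\eta>0$, set $F_i0=0$ and, for $x\in V\smallsetminus\{0\}$,
\[
F_ix=\exp(-\tau_i/\eta)\,G\big(s(x)+\tau_i\big)\,G\big(s(x)\big)^*x,\qquad\text{where }s(x)=-\eta\ln\norm x.
\]
The map $F_i$ is continuous. Away from $0$, its derivative has norm at most $\exp(-\tau_i/\eta)(1+2\eta\max_s\norm{g'(s)})$. We thus obtain a strict tuple $\TT$ for all small $\eta$.

Since $s(F_ix)=s(x)+\tau_i$, compositions telescope. With $s=s(x)$ and the unit vector $y=G(s)^*x/\norm x$, we have
\[
T_wx/\norm x=\exp(-\tau_w/\eta)\,J\big(g(s+\tau_w)\big)y.
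\]
Therefore, for $0\leq j<k$,
\[
\exp(t_j/\eta)\,\frac{T_{w_j}x-T_{w_k}x}{\norm x}=J\Big(g(s+t_j)-\exp\big((t_j-t_k)/\eta\big)\,g(s+t_k)\Big)y.
\]
By \eqref{e:HR}, the Gram matrix of these $k$ vectors does not depend on $x$. As $\eta\downarrow0$, it tends to the nonsingular Gram matrix of $g(t_0),\ldots,g(t_{k-1})$. Fix a small $\eta$. Then, for every $x\in V\smallsetminus\{0\}$, the points $T_wx/\norm x$ are the vertices of a congruent copy of one nondegenerate $k$-simplex. By \eqref{e:words}, all tuples in a neighborhood of $\TT$ give affinely independent points at every such $x$. Hence $\TT$ is stably proper.
\end{proof}

\begin{example}
For nonexpansive operators on $\RR^n$ that fix the origin, each of the sets
\[
\{\Id,T_1,\ldots,T_k\},\qquad\{\Id,T_1,T_2T_1,\ldots,T_k\cdots T_1\},\qquad\{\Id,T,T^2,\ldots,T^k\}
\]
admits a stably proper choice of operators if and only if $k\leq\rho(n)$. Thus $k=2$ is possible exactly when $n$ is even, and $k=n$ exactly when $n\in\{1,2,4,8\}$. For the third set with $k\geq3$, the construction above has to be nonlinear: a linear operator has an invariant line or plane, on which four iterates are affinely dependent.
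\end{example}

\section{Circumcenter mappings induced by operators fixing different subspaces}\label{s:diff}

We return to general $U_1,\ldots,U_m$ and treat the two standard schemes together:
\[
\boxed{\;W=\Wp\text{ and }\sigma=0,\qquad\text{or}\qquad W=\Ws\text{ and }\sigma=1.\;}
\]
The \emph{excess} of $K\subseteq I$ is $e(K)=\sum_{i\in K}\dim N_i-\dim\sum_{i\in K}N_i$. Call $K$ \emph{independent} if $e(K)=0$. Call it a \emph{circuit} if $e(K)>0$ and every proper subset of $K$ is independent.

Each letter $i$ now gives exactly one step, which we denote by $d_i$. It leads from $p_i$ to $p_i-d_i$, where
\[
p_i=x-\sigma\textstyle\sum_{l<i}d_l\quad\text{and}\quad d_i=A_iQ_ip_i.
\]
By Lemma~\ref{l:cc}, $x\in\dom CC_{W,\TT}$ if and only if some $c\in\HH$ satisfies
\begin{equation}\label{e:bis}
(\forall i\in I)\quad2\innp{p_i-c,d_i}=\norm{d_i}^2.
\end{equation}
This system is solvable whenever the nonzero steps are linearly independent.

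Consider the space of relations
\[
E=\{u\in N_1\times\cdots\times N_m~|~u_1+\cdots+u_m=0\},
\]
with coordinate maps $\pi_i\colon E\to N_i$. It has dimension $e(I)$, and $x\mapsto(Q_ix)_{i\in I}$ is an isomorphism from $V$ onto the orthogonal complement of $E$ in $N_1\times\cdots\times N_m$. If $I\smallsetminus\{i\}$ is independent, then $\pi_i$ is injective.

Suppose that each $A_i$ has a continuous inverse $B_i$. Then $d\in N_1\times\cdots\times N_m$ is the vector of steps at $x$ if and only if
\begin{equation}\label{e:inv}
(\forall i\in I)\quad Q_ix=b_i(d):=B_id_i+\sigma Q_i\textstyle\sum_{l<i}d_l.
\end{equation}
Consequently, for $\mu\in\RR^m$ and $u\in E$, the vectors $\mu_iu_i$ are the steps at some $x\in V$ if and only if
\begin{equation}\label{e:Phi}
\Phi(\mu,u):=\textstyle\sum_{i\in I}\pi_i^*b_i(\mu_1u_1,\ldots,\mu_mu_m)=0.
\end{equation}
Note that $\Phi(-\mu,-u)=\Phi(\mu,u)$, even when the operators are nonlinear.

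\begin{lemma}\label{l:break}
Suppose that each $A_i$ has a continuous inverse, and that the steps at $x$ are $\mu_iu_i$, where $u\in E$. Let $j\in I$ be such that $\mu_ju_j\neq0$, $T_j$ is strict, and $I\smallsetminus\{j\}$ is independent. Then there are pairs $(\TT',x')$ arbitrarily close to $(\TT,x)$ with the following properties:
\begin{enumerate}
\item $T_j'$ is strict, and $T_i'=T_i$ for $i\neq j$.
\item The steps at $x'$ are $\mu_i'u_i$, where every $\mu_i'$ is nonzero.
\item $x'\notin\dom CC_{W,\TT'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The linear functional
\[
\Lambda(\mu')=\textstyle\sum_i\mu_i'\norm{u_i}^2+2\sigma\sum_{l<i}\mu_l'\innp{u_l,u_i}
\]
is nonzero: if $i$ is the last index with $u_i\neq0$, then the coefficient of $\mu_i'$ is $\norm{u_i}^2$. Choose $\mu'$ near $\mu$ with no zero entry and with $\Lambda(\mu')\neq0$. Put $d_i'=\mu_i'u_i$.

By independence, $y\mapsto(Q_iy)_{i\neq j}$ maps $V$ onto $\prod_{i\neq j}N_i$. So there is $x'$ near $x$ with $Q_ix'=b_i(d')$ for all $i\neq j$. The point $a'=Q_j(x'-\sigma\sum_{l<j}d_l')$ is near $a=B_j(\mu_ju_j)\neq0$, and $a'-d_j'$ is near $F_ja$. Lemma~\ref{l:surgery} gives a nearby strict $T_j'$ with $F_j'a'=a'-d_j'$. This proves (i) and (ii).

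If \eqref{e:bis} were solvable at $x'$, then dividing the $i$th equation by $\mu_i'$ and adding would give $\Lambda(\mu')=0$, because $\sum_iu_i=0$. This proves (iii).
\end{proof}

\subsection{Minimally dependent subspaces}

\begin{theorem}\label{t:circuit}
Let $I$ be a circuit with excess $e$, and let $W\in\{\Wp,\Ws\}$.
\begin{enumerate}
\item If $m>\rho(e)$, then $W$ is generically improper.
\item If $m\leq\rho(e)$, then some strict tuple of linear operators is stably proper for $W$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $I$ is a circuit, every nonzero $u\in E$ has $u_i\neq0$ for all $i$.

(i): Let $\TT$ be strict and let $r>0$. For nonzero $u\in E$, strong monotonicity of $A_m$ gives
\[
\innp{\Phi(\mathsf e_m,u),u}=\innp{B_mu_m,u_m}>0.
\]
By Lemma~\ref{l:top}(ii), for every $s>0$ there is a solution of \eqref{e:Phi} with $\norm\mu=1$ and $\norm u=s$. Let $x\in V$ be the point with steps $\mu_iu_i$. The maps $B_i$ are Lipschitz and vanish at $0$, so \eqref{e:inv} shows that $\norm x<r$ for small $s$.

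Apply Lemma~\ref{l:break} with any $j$ for which $\mu_j\neq0$. We obtain strict tuples $\TT'$ arbitrarily close to $\TT$, and points $x'\notin\dom CC_{W,\TT'}$ with $\norm{x'}<r$. All the steps at $x'$ are nonzero, so $x'$ is simple. By Proposition~\ref{p:persist}, the closure of $\GG_r(W)$ contains these $\TT'$, and hence $\TT$. Since strict tuples are dense, so is $\GG_r(W)$.

(ii): Take $J$ from Fact~\ref{f:HR} for the space $E$, with $k=m$. Let $c_1,\ldots,c_m$ be a basis of $\RR^m$ whose vectors all have first coordinate $1$. Put
\[
\pi_i^+=(\pi_i^*\pi_i)^{-1}\pi_i^*\quad\text{and}\quad C_i=(\pi_i^+)^*J(c_i)\pi_i^++\Pro_{\ker\pi_i^*}\colon N_i\to N_i.
\]
Then $\pi_i^*C_i\pi_i=J(c_i)$, and $\innp{C_iy,y}=\norm{\pi_i^+y}^2+\norm{\Pro_{\ker\pi_i^*}y}^2>0$ for $y\neq0$. Thus $C_i^{-1}$ exists and has positive definite symmetric part. For large $t$, the choice $A_i=t^{-1}C_i^{-1}$ therefore defines a strict linear tuple $\TT$. For this tuple,
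\[
\Phi(\mu,u)=t\,J\big(\textstyle\sum_i\mu_ic_i\big)u+\sigma\Psi(\mu,u),
\]
where $\Psi$ is bilinear and independent of $t$. The first term has norm $t\norm{\sum_i\mu_ic_i}\norm u$. Fix $t$ so large that $\Phi(\mu,u)\neq0$ whenever $\mu\neq0$ and $u\neq0$.

Suppose that $\TT$ is not stably proper. Then there are $\TT^\nu\to\TT$ and $x^\nu\in V\smallsetminus\{0\}$ such that the nonzero steps $d_i^\nu$ of $\TT^\nu$ at $x^\nu$ are linearly dependent. So there are unit vectors $u^\nu\in E$ with $u_i^\nu\in\RR d_i^\nu$. Since every $u_i^\nu$ is nonzero, we can write $d_i^\nu/\norm{x^\nu}=\mu_i^\nu u_i^\nu$.

Along a subsequence, $x^\nu/\norm{x^\nu}\to x\in S(V)$ and $u^\nu\to u\in S(E)$. By \eqref{e:words} and the linearity of $\TT$, the vectors $d_i^\nu/\norm{x^\nu}$ converge to the steps of $\TT$ at $x$. Since every $u_i$ is nonzero, $\mu^\nu$ converges to some $\mu$, and those steps are $\mu_iu_i$. Now \eqref{e:Phi} forces $\mu=0$. Then \eqref{e:inv} gives $x=0$, a contradiction.
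\end{proof}

\subsection{Reflected resolvents and reflectors}

The map $M\mapsto2(\Id+M)^{-1}-\Id$ is a bijection from the maximally monotone operators onto the nonexpansive operators on $\HH$, and it turns zeros into fixed points; see \cite[Chapters~4 and 23]{BC}. For $m=2$, the space $\XX$ thus consists of the pairs of reflected resolvents of operators $M_1,M_2$ whose zeros include $U_1,U_2$, respectively. Individual improper pairs of reflected resolvents were exhibited in \cite[Section~6.3]{BOW}. Whether improperness is generic depends on a parity.

\begin{corollary}\label{c:two}
Let $m=2$, and consider $\{\Id,T_1,T_2\}$ or $\{\Id,T_1,T_2T_1\}$. If $\dim(N_1\cap N_2)$ is odd, then the scheme is generically improper. If it is even, then there are maximally monotone operators with zero sets $U_1$ and $U_2$ whose reflected resolvents form a stably proper pair.
\end{corollary}
\begin{proof}
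Here $e(I)=\dim(N_1\cap N_2)$. If $e(I)=0$, then the nonzero steps are always independent, and every pair is proper. Otherwise, $I$ is a circuit. Apply Theorem~\ref{t:circuit}, noting that $\rho(e)\geq2$ exactly when $e$ is even.
\end{proof}

For instance, two distinct intersecting lines in $\RR^n$ admit a stably proper pair if and only if $n$ is even. For the reflectors themselves, any redundancy destroys stability.

\begin{proposition}\label{p:refl}
For $W\in\{\Wp,\Ws\}$, the following are equivalent:
\begin{enumerate}
\item $I$ is independent.
\item $CC_{W,\TT}$ is proper for every $\TT\in\XX$.
\item $(\R_{U_1},\ldots,\R_{U_m})$ is stably proper for $W$.
\end{enumerate}
\end{proposition}
\begin{proof}
The implication (i)$\Rightarrow$(ii) follows from \eqref{e:bis}, and (ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i): Suppose that $I$ is dependent, and take a shortest dependent interval $\{a,\ldots,b\}\subseteq I$. It suffices to find arbitrarily small perturbations of $(\R_{U_a},\ldots,\R_{U_b})$ whose own scheme has no circumcenter at some point $y$. Indeed, the full scheme then has none at $y$ if $\sigma=0$, and none at $(\R_{U_{a-1}}\cdots\R_{U_1})^{-1}y$ if $\sigma=1$. So we may assume that the interval is $I$. Then $m\geq2$, and $\pi_1$ and $\pi_m$ are injective.

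The operators $\pi_1^*\pi_1$ and $\pi_m^*\pi_m$ are positive definite. Hence there are $\theta>0$ and a nonzero $u\in E$ with $\pi_1^*\pi_1u=\theta\pi_m^*\pi_mu$. For $i<m$, keep $T_i=\R_{U_i}$, so that $B_i=\frac12\Id$. Let $T_m=\Id-\beta^{-1}Q_m$ with $\beta>\frac12$. This operator is strict and tends to $\R_{U_m}$ as $\beta\downarrow\frac12$. For $\mu=\mathsf e_1+t\mathsf e_m$ and $v\in E$, the identity $\sum_{i>1}v_i=-v_1$ gives
\[
\innp{\Phi(\mu,u),v}=(\tfrac12-\sigma)\innp{u_1,v_1}+t\beta\innp{u_m,v_m}=\big((\tfrac12-\sigma)\theta+t\beta\big)\innp{u_m,v_m}.
\]
Thus \eqref{e:Phi} holds with $t=(\sigma-\frac12)\theta/\beta\neq0$. Apply Lemma~\ref{l:break} with $j=m$.
\end{proof}

\subsection{Arbitrary families of subspaces}

For $\Wp$, both obstructions extend to all families. Write $U_K=\bigcap_{i\in K}U_i$, with $U_\varnothing=\HH$.

\begin{theorem}\label{t:nec}
The scheme $\Wp$ is generically improper in each of the following cases:
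\begin{enumerate}
\item Some circuit $K\subseteq I$ satisfies $\card K>\rho(e(K))$.
\item Some $K\subseteq I$ that is maximal subject to $U_K\neq Z$ satisfies $m-\card K>\rho(\dim(U_K\cap V))$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Apply Theorem~\ref{t:circuit}(i) to the subfamily $K$, and leave the other operators arbitrary.

(ii): Let $\TT$ be strict and let $r>0$. Put $M=U_K\cap V$ and $V_K=\sum_{j\in K}N_j$, so that $V$ is the orthogonal sum of $M$ and $V_K$. If $i\notin K$ and $x\in M\smallsetminus\{0\}$, then $Q_ix\neq0$ by maximality, and hence $\innp{\Pro_MA_iQ_ix,x}>0$. Lemma~\ref{l:top}(i) gives $x\in M$ with $\norm x=r/2$, and a nonzero $(\lambda_i)_{i\notin K}$, such that
\[
f:=\textstyle\sum_{i\notin K}\lambda_id_i\in V_K,\qquad\text{where }d_i=A_iQ_ix\neq0.
\]
Choose $i$ with $\lambda_i\neq0$. Multiply $d_i$ by a factor near $1$, and divide $\lambda_i$ by the same factor. In this way we obtain $(d_i')_{i\notin K}$ and $(\lambda_i')_{i\notin K}$ with the same $f$ and with $\alpha:=\sum_{i\notin K}\lambda_i'\norm{d_i'}^2\neq0$.

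The map $\sum_{j\in K}A_jQ_j$ is continuous and strongly monotone on $V_K$, and it vanishes at $0$. So for $t>0$ it takes the value $-tf$ at some $y_t\in V_K$ with $\norm{y_t}=O(t)$. The steps at $x'=x+y_t$ with $j\in K$ are $d_j'=A_jQ_jy_t=O(t)$. For small $t$, Lemma~\ref{l:surgery} lets us perturb the $T_i$ with $i\notin K$ slightly, keeping them strict, so that their steps at $x'$ are $d_i'$. Then
\[
t\sum_{i\notin K}\lambda_i'd_i'+\sum_{j\in K}d_j'=0,\qquad t\sum_{i\notin K}\lambda_i'\norm{d_i'}^2+\sum_{j\in K}\norm{d_j'}^2=t\alpha+O(t^2)\neq0.
\]
Hence \eqref{e:bis} has no solution at $x'$. This remains true after we discard the letters with zero step, and $x'$ is simple for the resulting smaller scheme. Proposition~\ref{p:persist} completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{t:nec} gives only necessary conditions for stable properness; we do not characterize the general families that admit it. We also do not know whether the hypothesis on rearrangements in Theorem~\ref{t:common}(ii) can be dropped.
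\end{remark}

\section{Circumcenter mappings induced by rotations}\label{s:rot}

The obstructions for $\Wp$ disappear if several best approximation problems are solved at once. Replace $\HH$ and $U_i$ by the Cartesian powers $\HH^\ell$ and $U_i^\ell$, and let $\XX_\ell$ be the corresponding space of tuples. Projecting onto $Z^\ell$ amounts to projecting $\ell$ points onto $Z$.

Suppose that $m\leq\rho(\ell)$, and take $J$ from Fact~\ref{f:HR} for $\RR^\ell$, with $k=m$. Let $Q_i$ act on $\HH^\ell$ coordinatewise, and let the $\ell\times\ell$ matrix $J(a)$ act by forming linear combinations of the $\ell$ coordinates. These actions commute, and \eqref{e:HR} holds for $y\in\HH^\ell$. Set
\begin{equation}\label{e:rot}
\boxed{\;T_1=\R_{U_1^\ell},\qquad T_i=\Pro_{U_i^\ell}+J(\mathsf e_i)Q_i\quad(2\leq i\leq m).\;}
\end{equation}
For $i\geq2$, the isometry $T_i$ is a rotation through a right angle about $U_i^\ell$. Evaluating it takes one projection onto $U_i$ per coordinate.

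\begin{theorem}\label{t:rot}
Let $\ell\geq1$.
\begin{enumerate}
\item Suppose that $m\leq\rho(\ell)$, and let $\TT$ be given by \eqref{e:rot}. Then there are $\varepsilon>0$ and $q\in\left]0,1\right[$ such that, for every $\TT'\in\XX_\ell$ with $\delta(\TT,\TT')\leq\varepsilon$, the mapping $CC_{\Wp,\TT'}$ is proper and
\[
(\forall x\in\HH^\ell)(\forall\nu\in\mathbb N)\quad\norm{CC_{\Wp,\TT'}^{\,\nu}x-\Pro_{Z^\ell}x}\leq q^\nu\norm{x-\Pro_{Z^\ell}x}.
\]
\item Suppose that $m>\rho(\ell)$, that the $U_i$ are hyperplanes, and that $I$ is a circuit. Then $\Wp$ and $\Ws$ are generically improper on $\XX_\ell$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): The steps of $\TT$ at $x$ are $d_i=J(b_i)Q_ix$, where $b_1=2\mathsf e_1$ and $b_i=\mathsf e_1-\mathsf e_i$ for $i\geq2$. Thus $\sqrt2\norm{Q_ix}\leq\norm{d_i}\leq2\norm{Q_ix}$. The $b_i$ form a basis of $\RR^m$; let $(b_i^*)$ be the dual basis. By \eqref{e:HR},
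\begin{equation}\label{e:dual}
\innp{d_i,J(b_j^*)x}=\innp{J(b_i)Q_ix,J(b_j^*)Q_ix}=\innp{b_i,b_j^*}\norm{Q_ix}^2.
\end{equation}
Since $V$ is finite-dimensional, there is $\kappa\geq1$ such that $\norm x\leq\kappa\max_{i\in K}\norm{Q_ix}$ for every nonempty $K\subseteq I$ and every $x\in(\sum_{i\in K}N_i)^\ell$.

We claim that for each $K\subseteq I$ there is a constant $C_K$ with
\begin{equation}\label{e:unif}
(\forall x\in\HH^\ell)(\forall\lambda\in\RR^K)\quad\sum_{i\in K}|\lambda_i|\norm{Q_ix}\leq C_K\Big\lVert\sum_{i\in K}\lambda_id_i\Big\rVert.
\end{equation}
We use induction on $\card K$, the empty case being trivial. Both sides depend only on the projection of $x$ onto $(\sum_{i\in K}N_i)^\ell$, so let $x$ be a nonzero point of that space. Choose $j\in K$ with $\norm x\leq\kappa\norm{Q_jx}$, and put $y=\sum_{i\in K}\lambda_id_i$. By \eqref{e:dual}, $\lambda_j\norm{Q_jx}^2=\innp{y,J(b_j^*)x}$. Hence
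\[
|\lambda_j|\norm{Q_jx}\leq\kappa\norm{b_j^*}\norm y\quad\text{and}\quad\norm{y-\lambda_jd_j}\leq(1+2\kappa\norm{b_j^*})\norm y.
\]
The inductive hypothesis for $K\smallsetminus\{j\}$ now gives \eqref{e:unif}.

Let $x\notin Z^\ell$, and put $z=\Pro_{Z^\ell}x$ and $K=\{i~|~Q_ix\neq0\}$. The steps $d_i'$ of $\TT'$ vanish for $i\notin K$. Let $D,D'\colon\RR^K\to\HH^\ell$ have the columns $n_i=d_i/\norm{Q_ix}$ and $n_i'=d_i'/\norm{Q_ix}$. Then $\norm{n_i}\leq2$ and $\norm{n_i'-n_i}\leq\varepsilon$. By \eqref{e:unif}, the least singular value of $D$ has a positive lower bound that is independent of $x$. For small $\varepsilon$, the same is true of $D'$. Thus $CC_{\Wp,\TT'}$ is proper, and \eqref{e:bis} yields
\begin{equation}\label{e:formula}
x-CC_{\Wp,\TT'}x=D'(D'^*D')^{-1}\big(\tfrac12\norm{n_i'}^2\norm{Q_ix}\big)_{i\in K}.
\end{equation}
These uniform bounds, together with $\norm{Q_ix}\leq\norm{x-z}$, give a constant $C$ such that
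\[
\norm{CC_{\Wp,\TT'}x-CC_{\Wp,\TT}x}\leq C\varepsilon\norm{x-z}
\]
for all $x$, all small $\varepsilon$, and all admissible $\TT'$.

The operators $T_i$ are isometries fixing $z$, so $c=CC_{\Wp,\TT}x$ is the projection of $z$ onto the affine hull of $x,T_1x,\ldots,T_mx$; see \cite[Theorem~3.3]{BOWiso}. Therefore $\norm{c-z}^2=\norm{x-z}^2-\norm{x-c}^2$. Moreover,
\[
\norm{x-c}\geq\tfrac12\max_i\norm{d_i}\geq\norm{x-z}/(\sqrt2\kappa).
\]
Altogether, $\norm{CC_{\Wp,\TT'}x-z}\leq q\norm{x-z}$, where $q=(1-1/(2\kappa^2))^{1/2}+C\varepsilon<1$ for small $\varepsilon$. By Lemma~\ref{l:form}, the vector in \eqref{e:formula} lies in $V^\ell$. So all the iterates have the same projection $z$ onto $Z^\ell$, and the estimate can be iterated.

(ii): A circuit of hyperplanes has excess $1$. Hence $U_1^\ell,\ldots,U_m^\ell$ form a circuit of excess $\ell$, and Theorem~\ref{t:circuit}(i) applies.
\end{proof}

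\begin{remark}
Two copies therefore suffice for two subspaces, four copies for four, and eight copies for eight. The least number of copies that works for all families of $m$ subspaces is $\min\{\ell~|~\rho(\ell)\geq m\}$, which is of order $2^{m/2}$.

The proof of (i) uses the nonexpansiveness of $T_i'$ only to identify the limit. Suppose instead that each $T_ix$ is evaluated with an arbitrary error of norm at most $\varepsilon\dist(x,U_i^\ell)$. Then every circumcenter still exists, the distance to $Z^\ell$ shrinks by at least the factor $q$, and each move has length at most $2\dist(x,Z^\ell)$. Hence the iterates converge linearly to some point of $Z^\ell$.
\end{remark}

\section{A circumcenter mapping without the demiclosedness principle}\label{s:demi}

In \cite[Remark~3.23]{BOW}, Bauschke, Ouyang, and Wang ask whether a circumcenter mapping can have a fixed point and yet violate the demiclosedness principle. That principle states that $x_\nu\rightharpoonup x$ and $x_\nu-CC_{\mathcal S}x_\nu\to0$ imply $x\in\Fix CC_{\mathcal S}$. Here $CC_{\mathcal S}x$ is the circumcenter of $\{Tx~|~T\in\mathcal S\}$, and $\mathcal S$ need not contain $\Id$. A variant of their Example~3.22 shows that the answer is yes.

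\begin{example}
In $\RR^2$, let $\mathcal S$ consist of the projectors onto $\{(-1,0)\}$, onto $\{(1,0)\}$, and onto the ray $\{(1+t,t)~|~t\geq0\}$. Then $CC_{\mathcal S}$ is proper and fixes $(0,0)$, but the demiclosedness principle fails.
\end{example}
\begin{proof}
The projection of $(a,b)$ onto the ray has parameter $t=\max\{0,(a+b-1)/2\}$. The circumcenter is $(0,0)$ if $t=0$, and $(0,1+t)$ if $t>0$. The points $x_\nu=(0,1+2/\nu)$ therefore satisfy $x_\nu-CC_{\mathcal S}x_\nu=(0,1/\nu)\to0$. Their limit $(0,1)$ is mapped to $(0,0)$.
\end{proof}

\end{document}
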